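# Sharpness-Aware Minimization with Adaptive Regularization at a Constant Radius: Convergence and a Tight Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization with Adaptive Regularization (SAMAR) adjusts the weight of its sharpness term by comparing successive gradient norms. Its known $\mathcal O(1/\sqrt K)$ rate requires the perturbation radius $\rho$ to vanish with the number of iterations $K$. At a constant radius, existing analyses leave an error floor of order $L^2\rho^2$, which is unavoidable for SAM. We show that the adaptive rule lets SAMAR go below this floor. Under the original assumptions, its worst-case floor is $\Theta(\delta^2L^2\rho^2+L\rho\min\{\sigma,L\rho\})$, where $L$ is the smoothness constant, $\sigma$ is the noise level and $\delta$ is the lower clipping level of the weight. If the mini-batch gradients satisfy a mild non-degeneracy condition and $\delta$ is polynomially small in $K$, the unmodified algorithm converges at rate $\mathcal O(1/\sqrt K)$ for every constant radius. Adding a positive constant to the denominator of the ratio makes that condition unnecessary.

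## I. Introduction

Sharpness-Aware Minimization (SAM) [1] descends along a gradient evaluated at an adversarial point at distance $\rho$ from the iterate. Zou, Deng and Sun [2] proposed SAMAR, which mixes this gradient with the ordinary stochastic gradient. The mixing weight grows when the gradient norm rises by a prescribed factor and shrinks otherwise. They bound the average squared gradient norm by $\mathcal O(1/\sqrt K)$ when $\rho=\rho_0/\sqrt K$.

That proof uses the adaptive rule only to know that the weight lies between zero and one. An argument of this kind cannot give convergence at the constant radii used in training, because SAM can stall at a squared gradient norm of order $L^2\rho^2$ even with exact gradients [3]. This paper studies the following question:

> *Does the adaptive rule allow SAMAR to converge at a constant radius, where SAM does not?*

We show that it does, apart from two obstructions, and we determine the worst-case size of both. One is the lower clipping level of the weight. The other is the frequent occurrence of mini-batches whose gradient is negligible compared with the full gradient.

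### A. Contributions

1. Under the assumptions of [2], and for every radius, we prove the bound
$$\mathcal O\big(1/\sqrt K+\delta^2L^2\rho^2+L\rho\min\{\sigma,L\rho\}\big).$$
It recovers the rate of [2] and improves the order of the known $L^2\rho^2$ floor when $\delta$ and $\sigma/(L\rho)$ are small (Theorem 1).

2. We remove the noise-dependent floor under a non-degeneracy condition, and obtain the rate $\mathcal O(1/\sqrt K)$ at any constant radius when $\delta$ is polynomially small. With a stabilized ratio, the assumptions of [2] suffice (Theorem 2).

3. We construct empirical risk problems in at most two dimensions on which the floor of Theorem 1 is attained up to constants (Theorem 3).

### B. More Related Works

Most nonconvex guarantees for SAM let the radius vanish. Li and Giannakis [4] use the same scaling as [2]. Andriushchenko and Flammarion [5] allow a perturbation parameter of order $K^{-1/4}$ for unnormalized SAM. Jiang et al. [6] switch between SAM and SGD according to the gradient norm. Their theorem also uses the order $K^{-1/4}$ and does not exploit the switching rule. Khanh et al. [7] treat diminishing radii, and Oikonomou and Loizou [8] weaken the noise assumption with a radius tuned to the target accuracy. Yue et al. [9] introduced the weighted objective with a fixed weight.

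For a constant radius, the closest work is that of Si and Yun [3]. Their nonconvex bounds contain an additive term of order $L^2\rho^2$, and they show by example that SAM incurs it. Adly and Le [10] remove the floor in the deterministic setting by clipping the length of the perturbation at a multiple of $\|\nabla f\|/L$. In the present paper the gradients are stochastic and the perturbation keeps its length $\rho$.

Adapting a parameter from two consecutive observations goes back to Kesten [11], and Plakhov and Cruz [12] analyze a multiplicative step-size rule of this type. Jin, Scheinberg and Xie [13] control an adaptive step size through a one-sided random walk. We borrow the view of the logarithm of the parameter as a random walk from this line of work. Our descent estimate is the standard one for SGD [14]. The new ingredients are the drift estimate for the SAMAR weight and the construction showing that the $L\rho\sigma$ term is necessary.

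## II. Methodology

### A. Sharpness-Aware Minimization with Adaptive Regularization

We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $\mathbf g(\mathbf x;\xi)$, where the mini-batches $\xi_0,\xi_1,\dots$ are independent and identically distributed. The main example is the empirical risk $f=\frac1n\sum_{i=1}^n f_i$. Write $\mathrm{Proj}(t)=\max\{\delta,\min\{t,1-\delta\}\}$.

**Algorithm 1 (SAMAR [2], with an optional stabilizer $\mu$).** Choose $\mathbf x_0$, $\rho>0$, $\eta>0$, $\lambda_0\in(0,1]$, $\chi>1$, $\gamma>1$, $\delta\in(0,\frac12]$ and $\mu\ge0$. For $k=0,1,\dots$:

1. Compute $\mathbf g_k=\mathbf g(\mathbf x_k;\xi_k)$ and $G_k=\|\mathbf g_k\|$.
2. Set $\boldsymbol\epsilon_k=\rho\,\mathbf g_k/G_k$, with $\boldsymbol\epsilon_k=0$ if $G_k=0$.
3. Set $\mathbf s_k=(1-\lambda_k)\mathbf g_k+\lambda_k\,\mathbf g(\mathbf x_k+\boldsymbol\epsilon_k;\xi_k)$.
4. Set $\mathbf x_{k+1}=\mathbf x_k-\eta\,\mathbf s_k$.
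5. If $k=0$ or $G_k\ge\chi(G_{k-1}+\mu)$, set $\lambda_{k+1}=\mathrm{Proj}(\gamma\lambda_k)$. Otherwise set $\lambda_{k+1}=\mathrm{Proj}(\lambda_k/\gamma)$.

The algorithm of [2] is the case $\mu=0$, with its test $G_k/G_{k-1}\ge\chi$ multiplied out. We call iteration $k$ an *up step* in the first case of step 5, and a *down step* in the second.

**Drift of the Regularization Parameter.** If the iterate did not move, $G_{k-1}$ and $G_k$ would be independent with the same law. Since $\chi>1$, two positive norms of comparable size give a down step in either order, while any other positive pair gives an up step in at most one order. The weight should therefore drift towards $\delta$.

The motion of the iterate changes the gradient norm by at most $L\eta\,G_{k-1}+\eta L^2\rho$. The margin $\chi-1$ absorbs the first term, and the second matters only for very small gradients. Consecutive tests share a mini-batch, but this helps: a large $G_k$ favors an up step now and a down step next. The Appendix makes these observations rigorous.

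### B. Convergence Analysis

The first three assumptions are those of [2].

**Assumption 1 (Lower Bound).** $f_{\inf}=\inf f>-\infty$.

**Assumption 2 (Lipschitz Gradient).** The maps $\nabla f$ and $\mathbf g(\cdot\,;\xi)$, for every $\xi$, are $L$-Lipschitz.

**Assumption 3 (Bounded Variance).** For every $\mathbf x$, $\mathbb E\,\mathbf g(\mathbf x;\xi)=\nabla f(\mathbf x)$ and $\mathbb E\|\mathbf g(\mathbf x;\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2$.

Throughout, we use the notation
$$S_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\mathbf x_k)\|^2,\qquad \Delta=f(\mathbf x_0)-f_{\inf},\qquad \alpha=\frac{\chi-1}{3}.$$
The upper bounds require
$$L\eta\le\min\{1/4,\alpha\},\tag{1}$$
which holds for $\eta=\eta_0/\sqrt K$ once $K$ is large.

**Theorem 1 (Convergence at an Arbitrary Radius).** *Under Assumptions 1–3 and (1), for every $\rho>0$ and $\mu\ge0$,*
$$S_K\le\frac{4\Delta}{\eta K}+4L\eta\sigma^2+\min\Big\{3L^2\rho^2,\ \ C_1L\rho\sigma+C_2(L\eta+\delta^2)L^2\rho^2\Big\},$$
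*where*
$$C_1=\frac{2(\chi+2)\sqrt{2\gamma+2}}{\chi-1},\qquad C_2=\frac{64\gamma^2}{(\gamma-1)^2}+\frac3{\chi-1}.$$

The first entry of the minimum is a bound of the known type [3]. It gives the rate of [2] for all $\rho=\mathcal O(K^{-1/4})$. The second entry is new and comes from the adaptive rule. With $\eta=\eta_0/\sqrt K$ and constant $\rho$, the part of the bound that does not vanish with $K$ is $\mathcal O(\delta^2L^2\rho^2+L\rho\min\{\sigma,L\rho\})$.

We next remove the term $L\rho\sigma$. For a point $\mathbf x$, let $G$ and $G'$ be two independent copies of $\|\mathbf g(\mathbf x;\xi)\|$.

**Assumption 4 (Non-degenerate Mini-batches).** There are $c,\kappa\in(0,1]$ such that, at every $\mathbf x$ with $\nabla f(\mathbf x)\ne0$ and with $s=c\|\nabla f(\mathbf x)\|$, the events
$$\mathcal C=\big\{\min(G,G')>s,\ \max(G,G')\le(1+\alpha)\min(G,G')\big\},\qquad \mathcal Z=\big\{\max(G,G')\le s\big\}$$
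satisfy $\mathbb P(\mathcal C)\ge\mathbb P(\mathcal Z)+\kappa$.

In words, two mini-batch gradients are more likely to have comparable, non-negligible norms than to be both negligible. For $s>0$, put
$$J(s)=1+\big\lfloor\log_{1+\alpha}(1+4\sigma/s)\big\rfloor .$$

**Theorem 2 (Convergence at a Constant Radius).** *Let Assumptions 1–3 and (1) hold, and suppose that either*

*(i) $\mu=0$ and Assumption 4 holds, or*

*(ii) $\mu\ge\eta L^2\rho$, in which case we set $c=1$ and $\kappa=1/(2J(\mu))$.*

*Let $\theta=\min\{1,\kappa/\ln\gamma\}$ and $\beta=\frac12\kappa\theta\ln\gamma$. Then*
$$S_K\le\frac{4\Delta}{\eta K}+4L\eta\sigma^2+\Big(\frac{2}{\alpha c}+\frac{16}{\beta^2}\Big)\eta L^3\rho^2+\frac{16}{\beta^2}\,\delta^{2\theta}L^2\rho^2 .$$
*In particular, for every fixed $\rho>0$, and every fixed $\mu>0$ in case (ii), the choices $\eta=\eta_0/\sqrt K$ and $\delta\le K^{-1/(4\theta)}$ give $S_K=\mathcal O(1/\sqrt K)$.*

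One need not know $\theta$, since $\delta=K^{-\ln K}$ is admissible for all large $K$. A small $\delta$ does not constrain the weight to be small. The weight may start at $1$, and decreasing $\delta$ enlarges its range $[\delta,1-\delta]$. In case (ii), a fixed $\mu$ is admissible once $K\ge(\eta_0L^2\rho/\mu)^2$, and it enters the bound only through a logarithm.

Assumption 4 covers continuous noise, finite sums and small relative noise.

**Proposition 1 (Sufficient Conditions).** *Under Assumption 3, each of the following implies Assumption 4.*

*(a) For some $s_0>0$, $\mathbb P(G\le s_0)\le1/(4\sqrt{J(s_0)})$ at every $\mathbf x$. This holds, for instance, if one coordinate of $\mathbf g(\mathbf x;\xi)$ has a density bounded uniformly in $\mathbf x$.*

*(b) There are $N$ equally likely mini-batches and, for some $c\in(0,1]$, at most $n_0$ of them satisfy $\|\mathbf g(\mathbf x;\xi)\|\le c\|\nabla f(\mathbf x)\|$ at any one nonstationary point, where $n_0(n_0+1)<N$.*

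*(c) $\mathbb E\|\mathbf g(\mathbf x;\xi)-\nabla f(\mathbf x)\|^2\le\frac{r^2}{4}\|\nabla f(\mathbf x)\|^2$ at every $\mathbf x$, where $r=\alpha/(2+\alpha)$.*

Exact gradients satisfy Assumption 4, so the deterministic example of [3] shows that this assumption does not rescue SAM. The last theorem shows that it cannot simply be dropped from Theorem 2(i), and that Theorem 1 is tight.

**Theorem 3 (Matching Lower Bound).** *There are universal constants $c_0,C_0>0$ with the following property. Fix $L,\rho,\eta_0>0$, $\sigma\ge0$, $\chi,\gamma>1$ and $\lambda_0\in(0,1]$. Take $\mu=0$ and $\eta=\eta_0/\sqrt K$. Let $\delta\in(0,\frac12]$ be fixed, or depend on $K$ with $\ln(1/\delta)=o(K^{1/4})$. For every sufficiently large $K$, there are an empirical risk problem with $d\le2$, $n\le16$ and batch size one, and a starting point, such that Assumptions 1–3 hold, $\Delta\le C_0L\rho^2$, and*
$$S_K\ge c_0\big(\delta^2L^2\rho^2+L\rho\min\{\sigma,L\rho\}\big).$$

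The hard problem may depend on $K$, as is usual in worst-case bounds. Theorems 1 and 3 together determine the worst-case floor of SAMAR up to factors depending only on $\chi$ and $\gamma$.

The theorem of [2] also bounds the gradients at the perturbed points. By Assumption 2, their average squared norm is at most $2S_K+2L^2\rho^2$, so our upper bounds carry over. The extra term is intrinsic to that criterion: for $f(x)=Lx^2/2$ with exact gradients, $|f'(x+\epsilon)|\ge L\rho$ at every $x\ne0$.

## III. Conclusions

The ratio rule gives SAMAR a convergence property that SAM lacks. With a small clipping level, and with either non-degenerate mini-batches or a stabilized ratio, SAMAR attains the rate of SGD at any constant radius. Under the original assumptions alone, its worst-case floor has order $\delta^2L^2\rho^2+L\rho\min\{\sigma,L\rho\}$. These results are theoretical and concern stationarity of $f$. The rule achieves convergence by reducing the weight of the sharpness term, and the effect of this reduction on flatness and generalization remains to be studied.

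## Appendix

### A. Proof of Theorem 1

Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. These variables determine $\mathbf x_k$, $\lambda_k$ and $G_{k-1}$. Put $D_k=\|\nabla f(\mathbf x_k)\|$ and $\tau=\eta L^2\rho$. By Assumption 2,
$$\|\mathbf s_k-\mathbf g_k\|\le\lambda_kL\rho,\qquad\|\mathbf s_k\|\le G_k+L\rho.\tag{2}$$
By induction the iterates have finite second moments, so all expectations below are finite. With $G,G'$ the two independent gradient norms at $\mathbf x$, define
$$Q(\mathbf x)=\mathbb P\big(G'+\tau\ge(1+2\alpha)G+\chi\mu\big).$$
Assumptions 1–3 and (1) are in force in Lemmas 1 and 2.

**Lemma 1 (Drift of the Weight).** *For $k\ge0$ and $\theta>0$,*
$$\mathbb E_k[\lambda_{k+2}^\theta]\le\delta^\theta+\big(\gamma^{-\theta}+(\gamma^\theta-\gamma^{-\theta})Q(\mathbf x_k)\big)\,\mathbb E_k[\lambda_{k+1}^\theta].$$

*Proof.* Let $I$ be the indicator that iteration $k+1$ is an up step. Since $\lambda_{k+1}\in[\delta,1-\delta]$,
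$$\lambda_{k+2}^\theta\le\delta^\theta+\big(\gamma^{-\theta}+(\gamma^\theta-\gamma^{-\theta})I\big)\lambda_{k+1}^\theta.\tag{3}$$
Assumption 2, (1) and (2) give
$$G_{k+1}\le\|\mathbf g(\mathbf x_k;\xi_{k+1})\|+L\eta\|\mathbf s_k\|\le\|\mathbf g(\mathbf x_k;\xi_{k+1})\|+\alpha G_k+\tau .$$
As $\chi=1+3\alpha$, the event $I=1$ implies
$$\|\mathbf g(\mathbf x_k;\xi_{k+1})\|+\tau\ge(1+2\alpha)G_k+\chi\mu.$$

Fix $\xi_0,\dots,\xi_{k-1}$ and let
$$\pi(t)=\mathbb P_{\xi}\big(\|\mathbf g(\mathbf x_k;\xi)\|+\tau\ge(1+2\alpha)t+\chi\mu\big).$$
Then
$$\mathbb E_k[\lambda_{k+1}^\theta I]\overset{(a)}{\le}\mathbb E_k[\lambda_{k+1}^\theta\pi(G_k)]\overset{(b)}{\le}\mathbb E_k[\lambda_{k+1}^\theta]\,\mathbb E_k[\pi(G_k)]=Q(\mathbf x_k)\,\mathbb E_k[\lambda_{k+1}^\theta].$$
Step (a) uses the independence of $\xi_{k+1}$ from $\xi_0,\dots,\xi_k$.

For step (b), observe that $\lambda_{k+1}^\theta=\ell(G_k)$ for a nondecreasing function $\ell$, constant if $k=0$, whereas $\pi$ is nonincreasing. Hence $(\ell(X)-\ell(X'))(\pi(X)-\pi(X'))\le0$ for conditionally independent copies $X,X'$ of $G_k$. Taking expectations gives (b), which is Chebyshev's association inequality. Substitution into (3) finishes the proof. ∎

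**Lemma 2 (From Drift to Stationarity).** *Let $a\ge0$, $p\in[0,1]$ and $\theta\in(0,1]$. Suppose that $Q(\mathbf x)\le p$ whenever $\|\nabla f(\mathbf x)\|>a$, and that $0<\beta\le1-p\gamma^\theta-(1-p)\gamma^{-\theta}$. Then*
$$S_K\le\frac{4\Delta}{\eta K}+4L\eta\sigma^2+2L\rho a+\frac{16}{\beta^2}(L\eta+\delta^{2\theta})L^2\rho^2 .$$

*Proof.* By (2), $\mathbb E_k\|\mathbf s_k\|^2\le2(D_k^2+\sigma^2+L^2\rho^2)$. Smoothness of $f$ therefore gives
$$\mathbb E_kf(\mathbf x_{k+1})\le f(\mathbf x_k)-\eta D_k^2+\eta L\rho\,\lambda_kD_k+L\eta^2(D_k^2+\sigma^2+L^2\rho^2).$$
Summing and using $L\eta\le1/4$, we obtain
$$\frac34S_K\le\frac{\Delta}{\eta K}+L\eta(\sigma^2+L^2\rho^2)+L\rho M,\qquad M=\frac1K\sum_{k<K}\mathbb E[\lambda_kD_k].\tag{4}$$

To bound $M$, set
$$w_k=\max\{D_k-a,0\},\qquad U_k=\mathbb E[\lambda_{k+1}^\theta w_k],\qquad e_k=L\eta\,\mathbb E\|\mathbf s_k\|.$$
Assumption 2 gives $\mathbb E|w_{k+1}-w_k|\le e_k$. Also, $w_k>0$ implies $Q(\mathbf x_k)\le p$. Multiplying Lemma 1 by $w_k$ and using $\lambda_{k+2}\le1$, we get
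$$U_{k+1}\le\mathbb E[\lambda_{k+2}^\theta w_k]+e_k\le(1-\beta)U_k+\delta^\theta\,\mathbb ED_k+e_k .$$
Since $U_0\le D_0$ and $U_K\ge0$, summation yields
$$\beta\sum_{k<K}U_k\le R,\qquad R=D_0+\sum_{k<K}\big(\delta^\theta\,\mathbb ED_k+e_k\big).$$

For $k\ge1$, the inequality $\lambda_k\le\lambda_k^\theta\le1$ gives $\mathbb E[\lambda_kw_k]\le U_{k-1}+e_{k-1}$. Moreover $\lambda_0w_0\le D_0$. Thus
$$\sum_{k<K}\mathbb E[\lambda_kw_k]\le R+R/\beta\le2R/\beta.$$
Now use $\lambda_kD_k\le a+\lambda_kw_k$, the bound $e_k\le L\eta(\mathbb ED_k+\sigma+L\rho)$, and $\frac1K\sum_{k<K}\mathbb ED_k\le\sqrt{S_K}$. With $B=L\rho/\beta\ge L\rho$, they give
$$L\rho M\le L\rho a+\frac{2BD_0}{K}+2B(\delta^\theta+L\eta)\sqrt{S_K}+2L\eta B\sigma+2L\eta B^2 .$$

Assumptions 1 and 2 imply $D_0^2\le2L\Delta$. By Young's inequality and $L\eta\le1/4$,
$$\begin{aligned}
\frac{2BD_0}{K}&\le\frac{D_0^2}{2L\eta K^2}+2L\eta B^2\le\frac{\Delta}{\eta K}+2L\eta B^2,\\
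2B(\delta^\theta+L\eta)\sqrt{S_K}&\le\frac{S_K}4+8\delta^{2\theta}B^2+2L\eta B^2,\\
2L\eta B\sigma&\le L\eta\sigma^2+L\eta B^2 .
\end{aligned}$$
Inserting these estimates into (4), we arrive at
$$\frac12S_K\le\frac{2\Delta}{\eta K}+2L\eta\sigma^2+L\rho a+8(L\eta+\delta^{2\theta})B^2,$$
which is the claim. ∎

We can now prove Theorem 1. Inequality (4) does not use the hypothesis on $Q$. Combining it with $L\rho M\le L\rho\sqrt{S_K}\le S_K/4+L^2\rho^2$ gives
$$S_K\le\frac{2\Delta}{\eta K}+2L\eta\sigma^2+3L^2\rho^2.$$
This proves the bound with the first entry of the minimum.

For the second entry, let $A=\|\nabla f(\mathbf x)\|$, and let $\nu,\nu'$ be the norms of the noise in the two draws defining $G,G'$. Then $G\ge A-\nu$ and $G'\le A+\nu'$. The event defining $Q(\mathbf x)$ thus implies $\nu'+(1+2\alpha)\nu\ge2\alpha A-\tau$. If $2\alpha A>\tau$, the inequalities of Markov and Minkowski give
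$$Q(\mathbf x)\le\frac{4(1+\alpha)^2\sigma^2}{(2\alpha A-\tau)^2}.$$
Lemma 2 therefore applies with
$$\theta=1,\qquad p=\frac1{2\gamma+2},\qquad\beta=\frac{\gamma-1}{2\gamma},\qquad a=\frac{\tau}{2\alpha}+\frac{(1+\alpha)\sigma}{\alpha\sqrt p}.$$
For these values, $2L\rho a=\frac{3}{\chi-1}\eta L^3\rho^2+C_1L\rho\sigma$ and $16/\beta^2=64\gamma^2/(\gamma-1)^2$. The theorem follows. ∎

### B. Proof of Theorem 2

**Lemma 3 (Comparable Draws).** *Let $b\ge s>0$, and let $X,X'$ be independent and identically distributed with $\mathbb P(X\in[b,b+4\sigma])\ge q$. With probability at least $q^2/J(s)$, both lie in $[b,b+4\sigma]$ and are within a factor $1+\alpha$ of each other.*

*Proof.* Since $(1+\alpha)^{J(s)}>1+4\sigma/s$, the intervals $[b(1+\alpha)^j,b(1+\alpha)^{j+1})$ with $0\le j<J(s)$ cut $[b,b+4\sigma]$ into at most $J(s)$ pieces. Let $q_j$ be their probabilities. Both variables fall in the same piece with probability $\sum_jq_j^2\ge q^2/J(s)$, by the Cauchy–Schwarz inequality. ∎

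We show that, in both cases of the theorem,
$$Q(\mathbf x)\le\frac{1-\kappa}2\quad\text{whenever}\quad A=\|\nabla f(\mathbf x)\|>a=\frac{\tau}{\alpha c}.\tag{5}$$
Let $\mathcal E$ be the event defining $Q(\mathbf x)$.

*Case (i).* Here $\tau<\alpha s$, where $s=cA$. Consider an outcome in $\mathcal E\setminus\mathcal Z$. If $G>s$, then $G'\ge(1+2\alpha)G-\tau>(1+\alpha)G$. If $G\le s$, then $G'>s\ge G$. In either situation $G'>G$ and the outcome lies outside $\mathcal C$. The events $\mathcal C$ and $\mathcal Z$ are disjoint and invariant under exchanging $G$ and $G'$. Hence
$$Q(\mathbf x)\le\mathbb P(\mathcal Z)+\frac{1-\mathbb P(\mathcal Z)-\mathbb P(\mathcal C)}2\le\frac{1-\kappa}2 .$$

*Case (ii).* Put $X=G+\mu$ and $X'=G'+\mu$. Since $\mu\ge\tau>0$ and $\chi\ge1+2\alpha$, the event $\mathcal E$ implies $X'\ge(1+2\alpha)X>(1+\alpha)X$.

By Chebyshev's inequality, $|G-A|\le2\sigma$ with probability at least $3/4$. In that event $X\in[b,b+4\sigma]$, where $b=\max\{A-2\sigma,0\}+\mu\ge\mu$. By Lemma 3, $X$ and $X'$ are within a factor $1+\alpha$ with probability at least $9/(16J(\mu))\ge\kappa$. Symmetry now gives (5).

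Finally, let $p=(1-\kappa)/2$ and $t=\theta\ln\gamma\in(0,\kappa]$. Then
$$1-p\gamma^\theta-(1-p)\gamma^{-\theta}=1-\cosh t+\kappa\sinh t=\big(\kappa-\tanh(t/2)\big)\sinh t\ge\frac{\kappa t}2=\beta .$$
Lemma 2 applies, and $2L\rho a=2\eta L^3\rho^2/(\alpha c)$. This is the stated bound. ∎

### C. Proof of Proposition 1

Write $A=\|\nabla f(\mathbf x)\|>0$.

(a) Let $J=J(s_0)$, $c=s_0/(4J(s_0+2\sigma))$ and $b=\max\{s_0,A-2\sigma\}$. With probability at least $3/4-1/4=1/2$, both $|G-A|\le2\sigma$ and $G>s_0$ hold, and then $G\in[b,b+4\sigma]$. Also $cA\le c(b+2\sigma)\le b/(4J)<b$. Lemma 3 gives $\mathbb P(\mathcal C)\ge1/(4J)$.

If $cA\le s_0$, then $\mathbb P(G\le cA)\le1/(4\sqrt J)$ by hypothesis. If $cA>s_0$, then $c\le1/2$ and Chebyshev's inequality give
$$\mathbb P(G\le cA)\le\frac{4\sigma^2}{A^2}\le\frac{4c^2\sigma^2}{s_0^2}\le\frac1{16J^2}.$$
In both situations $\mathbb P(\mathcal Z)\le1/(16J)$, so $\kappa=1/(8J)$ works. When a coordinate has a uniformly bounded density, $\mathbb P(G\le s_0)=\mathcal O(s_0)$ while $J(s_0)=\mathcal O(\ln(1/s_0))$. The hypothesis then holds for small $s_0$.

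(b) Drawing the same non-negligible mini-batch twice gives an outcome in $\mathcal C$. Hence $\mathbb P(\mathcal C)\ge(N-n_0)/N^2$, while $\mathbb P(\mathcal Z)\le n_0^2/N^2$. Take $\kappa=(N-n_0-n_0^2)/N^2$.

(c) With probability at least $3/4$ we have $G\in[(1-r)A,(1+r)A]$, and $(1+r)/(1-r)=1+\alpha$. For $c=(1-r)/2$ this gives $\mathbb P(\mathcal C)\ge9/16$ and $\mathbb P(\mathcal Z)\le1/16$. Take $\kappa=1/2$. ∎

### D. Proof of Theorem 3

We construct one problem for each of the two terms. This suffices, since the larger term is at least half of the sum.

We work in normalized units. If the losses $\tilde f_i$ have $C_*$-Lipschitz gradients, then the losses $(L\rho^2/C_*)\tilde f_i(\mathbf x/\rho)$ have $L$-Lipschitz gradients. When $\mu=0$, the iterates on the rescaled losses are $\rho$ times the iterates on the $\tilde f_i$ with radius $1$ and step size $h=L\eta/C_*$. All gradients are multiplied by $L\rho/C_*$. We drop the tildes and note that $h$ is a constant multiple of $K^{-1/2}$.

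**The term $\delta^2L^2\rho^2$.** Take $d=n=1$. Let $f'$ be the piecewise linear function through
$$(0,0),\quad(\tfrac13,\tfrac13),\quad(1,-\tfrac13),\quad(\tfrac43,0),$$
equal to zero outside $[0,\frac43]$. Then $C_*=1$ and $\Delta\le1$. For $y\in(0,\frac13]$ we have $f'(y)=y>0$ and $f'(y+1)=y-\frac13$, so the update is
$$y_{k+1}=(1-h)y_k+h\lambda_k/3.$$
Start at $y_0=\frac13$ and let $h\le\frac12$. Then $y_1\in[\frac16,\frac13]$. Since $\lambda_k\in[\delta,1]$ for $k\ge1$, induction gives $y_k\in[\frac\delta3,\frac13]$ for all $k$. After rescaling, $S_K\ge\delta^2L^2\rho^2/9$.

**The term $L\rho\min\{\sigma,L\rho\}$.** Assume $\sigma>0$. The loss will consist of long gentle ascents separated by short steep descents. On the ascents, most samples have tiny gradients that keep the weight large, and the sharpness term pushes the iterate uphill. The iterate therefore keeps reaching the steep parts.

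*Step 1: the losses.* Write $\mathbf x=(u,y)$. Fix three smooth functions of one variable:

- $\varphi$ is supported in $[\frac12,\frac32]$ and equals $1$ on $[\frac34,\frac54]$.
- $\psi$ has period $4$, and $\psi'=-1$ on $[0,3]$.
- $\zeta$ is supported in $[-\frac12,\frac12]$, and $\zeta(u)=u$ on $[-\frac14,\frac14]$.

Let $F(u,y)=\varphi(u)\psi(y)+\varphi(-u)\psi(y-2)$. Put $\varsigma(y)=1$ on $[0,2)+4\mathbb Z$ and $\varsigma(y)=-1$ elsewhere. For $|u|\le\frac14$ and all $y$,
$$\nabla F(u,y)=(0,0),\qquad\nabla F(u+\varsigma(y),y)=(0,-1).\tag{6}$$

Let $v\in(0,\frac12]$ and $T=20+32/v\le42/v$. Define continuous, piecewise linear, $T$-periodic functions $\Lambda$ and $H$ by their values on $[0,T]$:

- $\Lambda=1$ on $[4,5]$, $\Lambda=0$ outside $(3,6)$, and $\Lambda$ is linear on $[3,4]$ and $[5,6]$.
- $H=-v$ on $[0,9]$, $H=v$ on $[10,T-1]$, and $H$ is linear on $[9,10]$ and $[T-1,T]$.

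Then $\int_0^T\Lambda=2$ and $\int_0^TH=v(T-20)=32$. The sixteen losses are
$$f_1=\dots=f_{15}=F(u,y)-\int_0^y\Lambda+\zeta(u)\omega(y),\qquad f_{16}=F(u,y)+\int_0^y(H-\Lambda).$$
One index is drawn uniformly at each iteration. We call indices $1,\dots,15$ *light* and index $16$ *heavy*. The smooth function $\omega$ is chosen in Step 2, so that $\zeta(u)\omega(y)$, its gradient and its Hessian all have norm at most $v$.

The gradients of all $f_i$ are then $C_*$-Lipschitz for a universal constant $C_*\ge1$. The average loss is
$$f=F+\int_0^y\Big(\frac H{16}-\Lambda\Big)+\frac{15}{16}\zeta\omega.$$
The integrand has mean zero over a period, and its absolute value has integral at most $vT/16+2<5$ over a period. So $|f|$, and hence $\Delta$, is bounded by a universal constant. The variance at every point is
$$\tfrac{15}{256}\|\nabla f_1-\nabla f_{16}\|^2\le\tfrac{15}{256}(2v)^2\le v^2.$$
We choose $v=\min\{\frac12,C_*\sigma/(L\rho)\}$, so that Assumptions 1–3 hold after rescaling.

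*Step 2: the choice of $\omega$.* Put $W=H-\Lambda$. For a weight $\lambda$, consider the following maps, which do not involve $\omega$:
$$y\mapsto\begin{cases}
y+h\lambda,&\text{light index, }\Lambda(y)=0,\\
y+h\big[(1-\lambda)\Lambda(y)+\lambda\Lambda(y-1)\big],&\text{light index, }\Lambda(y)>0,\\
y-h\big[(1-\lambda)W(y)+\lambda W(y+\operatorname{sign}W(y))\big],&\text{heavy index}.
\end{cases}\tag{7}$$
Only finitely many weights can be obtained from $\lambda_0$ by at most $K$ up and down steps. Let $Y$ be the finite set of points reachable from $0$ by at most $K$ maps (7) with such weights. List the points of $Y$ at which $\Lambda=0$ as $y^{(1)}<y^{(2)}<\cdots$.

Choose a smooth compactly supported function $\omega_1$ that is constant near each point of $Y\cup(Y-1)$, satisfies
$$\omega_1(y^{(j)})=\varsigma(y^{(j)})\,(2\chi)^j,$$
and vanishes at the other points of $Y\cup(Y-1)$. Let $\omega=\varepsilon\omega_1$, with $\varepsilon>0$ so small that the bounds required in Step 1 hold and $Kh\sup|\omega|\le\frac14$.

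Start at $(u_0,y_0)=(0,0)$. We claim that for $K$ steps the coordinate $y_k$ follows (7) exactly and $|u_k|\le kh\sup|\omega|$. Suppose that $|u|\le\frac14$ and $y\in Y$. There are three cases.

- For a light index with $\Lambda(y)=0$, the gradient is $(\omega(y),0)$, so the perturbation is $(\varsigma(y),0)$. By (6) and the support of $\zeta$, the perturbed gradient is $(0,-1)$.
- For a light index with $\Lambda(y)>0$, the gradient is $(0,-\Lambda(y))$. The perturbed gradient is $(\omega(y-1),-\Lambda(y-1))$.
- For the heavy index, the gradient is $(0,W(y))$. The perturbed gradient is $(0,W(y+\operatorname{sign}W(y)))$.

In each case $y$ moves as in (7) and $u$ moves by at most $h\sup|\omega|$. The claim follows by induction. It has three consequences.

**(P1)** Every step changes $y$ by at most $2h$. Light steps never decrease $y$, and a heavy step decreases it by at most $vh$.

**(P2)** A heavy step from $[1,9]+T\mathbb Z$ increases $y$ by at least $vh$, since $W\le-v$ on $[0,9]+T\mathbb Z$.

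**(P3)** If iterations $k-1$ and $k$ are light and $\Lambda(y_{k-1})=\Lambda(y_k)=0$, then iteration $k$ is an up step. Indeed $y_k>y_{k-1}$, so $G_k\ge2\chi G_{k-1}>0$.

*Step 3: progress in a block.* Let $m=\lceil K^{1/4}\rceil$, and divide the first $m\lfloor K/m\rfloor$ iterations into blocks of length $m$. Let $\mathcal G$ be the event that every block contains between $m/32$ and $m/8$ heavy indices. Hoeffding's inequality gives $\mathbb P(\mathcal G)\ge1-2Ke^{-m/512}$. Take $K$ so large that
$$\mathbb P(\mathcal G)\ge\tfrac12,\qquad hm\le\tfrac14,\qquad 2+\log_\gamma(1/\delta)\le m/8.$$
From now on we work on $\mathcal G$. By (P1), $y$ moves by at most $\frac12$ within a block.

Call a block *slow* if it starts in $[2,7]+T\mathbb Z$, and *fast* otherwise. A slow block stays in $[1,9]+T\mathbb Z$. By (P1) and (P2), it increases $y$ by at least $vhm/32$.

Throughout a fast block, $\Lambda=0$. Consider its last $m-1$ iterations, during which the weight lies in $[\delta,1-\delta]$. By (P3), at most $m/4$ of them are down steps, so at least $3m/4-1$ are up steps. A down step lowers $\log_\gamma\lambda$ by at most $1$. An up step never lowers it, and either raises it by $1$ or produces the weight $1-\delta$. The net increase of $\log_\gamma\lambda$ is at most $\log_\gamma(1/\delta)$. Therefore at least $m/2-1-\log_\gamma(1/\delta)$ up steps produce the weight $1-\delta$.

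At most one of these weights is used outside the block, and at most $m/8$ are used with the heavy index. The block thus contains at least
$$3m/8-2-\log_\gamma(1/\delta)\ge m/4$$
light steps with weight $1-\delta\ge\frac12$. By (7) and (P1), a fast block increases $y$ by at least $hm/8-vhm/8\ge hm/16$.

*Step 4: time spent on the steep parts.* By Step 3, the starting points of the blocks increase. Each period $[lT,(l+1)T)$ contains the starting points of at most $1+160/(vhm)$ slow blocks and at most $1+16T/(hm)$ fast blocks. The total is at most $834/(vhm)$.

There are at least $K/(2m)$ blocks, so their starting points occupy at least $vhK/1668$ distinct periods. Since $vhK\to\infty$, for large $K$ the trajectory crosses at least $vhK/2000$ of the intervals $[4,5]+lT$ before time $K$.

By (P1), each crossed interval contains at least $\lfloor1/(2h)\rfloor\ge1/(4h)$ iterates. At each of them $\partial_yf=-1-v/16$, so $\|\nabla f\|\ge1$. Hence, on $\mathcal G$,
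$$\frac1K\sum_{k<K}\|\nabla f(\mathbf x_k)\|^2\ge\frac v{8000}.$$
Taking expectations and rescaling, we conclude that
$$S_K\ge\frac{L^2\rho^2}{C_*^2}\cdot\frac v{16000}\ge\frac{L\rho\min\{\sigma,L\rho\}}{32000\,C_*^2}.\qquad∎$$
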